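# Recycling Rejected Low Rank Proposals in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear inverse problem with Gaussian prior and noise, a low-rank approximation of the Hessian gives a cheap proposal distribution. By a result of Brown, Saibaba and Vallélian, rejection sampling from this proposal has acceptance rate $e^{-\kappa/2}\prod_j(1-\delta_j)^{1/2}$. Here the $\delta_j$ are the filter factors of the $m$ discarded nonzero eigenvalues, and $\kappa$ measures the error in the proposal mean. We determine how far this rate can be raised when draws must be exact and independent and only forward solves are available. We construct a sampler, in exact arithmetic, that mixes rejected proposals with new ones. Its acceptance rate tends to $\min(1,1/\kappa)$ as the number $q$ of solves grows. For $\kappa\le1/2$ and even $q$, it rejects on average at most $\sqrt{8qd}+7$ proposals, where $d=\sum_j\delta_j$. We prove lower bounds, in the limit of many unknowns, for all adaptive forward-only samplers that are exact on a neighborhood of the given problem. In that model the acceptance rate can tend to one if and only if $\kappa\le1$, and both $1/\kappa$ and the order $\sqrt{qd}$ are optimal in the worst case. For $\kappa\le1/2$ and every spectrum, our expected number of rejections is within a factor $O(\sqrt{\log(m+3)})$ of the optimum plus one.

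## 1 Introduction

Inverse problems such as deblurring and tomography seek a finely discretized field from indirect and noisy data. The Bayesian formulation replaces a single reconstruction by a posterior distribution, and uncertainty is assessed by drawing from it. For a linear model with Gaussian prior and noise, the posterior is Gaussian once the precisions are fixed. Its covariance is usually too large to factor. The cost of a sampler is then counted in products with the forward operator (*forward solves*) and with its adjoint.

Brown, Saibaba and Vallélian [1] compute a low-rank approximation of the Hessian once, as in [2, 3], and use the resulting Gaussian as a proposal. Correcting a proposal takes one forward solve and no adjoint. They identify the smallest constant $N_1$ such that the target density is at most $N_1$ times the proposal density. Rejection sampling therefore gives exact independent draws at acceptance rate $1/N_1$, and their low rank independence sampler (LRIS) converges uniformly at rate $1-1/N_1$. This constant grows exponentially with the discarded part of the spectrum, and the remedy in [1] is to increase the rank.

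Related methods leave this obstacle in place. The same proposal is combined with marginalization in [4], and importance sampling has a similar exponential cost [5]. Neither multiple-try chains [6] nor the static form of ensemble rejection sampling [7] were found to improve on using the proposals one at a time. For general $L$-Lipschitz log-likelihoods, exact dimension-free sampling takes order $Le^{L^2/8}$ scalar evaluations [8]. Krylov samplers [9] use the adjoint on every iteration. Ensemble transform filters [10] avoid it, but a finite ensemble is not an exact independent sample. Other limits on forward-only computation appear in [11, 12].

We ask how many exact independent draws can be obtained from $q$ forward solves. The constant $N_1$ is the product of a determinant and a data term $e^{\kappa/2}$. We show that the determinant need not affect the limiting acceptance rate at all, and that $e^{\kappa/2}$ can be replaced by $\max(1,\kappa)$. The sampler needs neither the discarded eigenvalues nor $\kappa$. We then prove lower bounds that match in the worst case and, for $\kappa\le1/2$, nearly match for every spectrum. They hold as the number of unknowns grows, for forward-only samplers that remain exact under small perturbations of the problem.

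The construction draws on several earlier ideas. Unit-norm combinations of Gaussian fields are used in gradual deformation [13] and random mixing [14]. Imposing the data as linear constraints on such combinations uses up one field per observation, whereas our loss depends on an effective dimension. Keeping track of the law of a rejected state is the principle of the randomness recycler [15]. Drawing a partition and then a unitary frame resembles Keyl's estimator of a quantum state [16]. To our knowledge, the resulting sampler and the lower bounds on its rejections are new.

Section 2 formulates the problem. Section 3 presents the sampler, its analysis and the lower bounds. Section 4 evaluates the bounds on two spectra, and Section 5 is a discussion. Proofs and implementation details are in the Appendices.

## 2 The Bayesian Inverse Problem and Its Low-Rank Proposal

Let $b=Ax+\epsilon$ with $A\in\mathbb R^{M\times n}$, noise $\epsilon\sim\mathcal N(0,\mu^{-1}I)$ and prior $x\sim\mathcal N(0,\sigma^{-1}(L^\top L)^{-1})$. The target is the law of $x$ given $b,\mu,\sigma$. The precisions are fixed until Corollary 2.

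Let $(\lambda_j,v_j)$ be the eigenpairs of $H=L^{-\top}A^\top AL^{-1}$, in decreasing order. Put $V_k=[v_1,\dots,v_k]$ and $H_k=\sum_{j\le k}\lambda_jv_jv_j^\top$. The proposal of [1] is $x=\hat x+G\xi$, where $\xi\sim\mathcal N(0,I)$ and
$$G=L^{-1}(\sigma I+\mu H_k)^{-1/2},\qquad \hat x=\mu GG^\top A^\top b .$$
With $A_\perp=AL^{-1}(I-V_kV_k^\top)$, the ratio of target to proposal is proportional to $\exp(-\frac\mu2\|A_\perp Lx\|^2)$. In terms of $\xi$, the target is thus
$$\pi_B(d\xi)\propto e^{-\|B\xi-r\|^2/2}\,\mathcal N(0,I)(d\xi),\qquad B=\sqrt{\mu/\sigma}\,A_\perp,\quad r=-\mu^{3/2}\sigma^{-1}A_\perp L^{-\top}A^\top b. \tag{1}$$
A product with $B$ costs one forward solve, and $r$ is computed once.

Let $m$ be the rank of $B$. The nonzero eigenvalues of $BB^\top$ are $\theta_j=\mu\lambda_{k+j}/\sigma$ for $j\le m$. Define
$$\delta_j=\frac{\theta_j}{1+\theta_j},\qquad d=\sum_{j}\delta_j,\qquad \kappa=r^\top(I+BB^\top)^{-1}r,$$
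with $\delta_j=0$ for $j>m$. We call the $\delta_j$ the *filter factors* of $B$. Their sum $d$ is the effective dimension [5] of the discarded part of the problem.

If the data follow the model, then $\mathbb E_b\,\kappa=\sum_j\theta_j^2$. If the proposal is instead centered at the exact posterior mean, then (1) holds with $r=0$, so $\kappa=0$ for every rank $k$.

## 3 Exact Sampling with Recycled Proposals

We first recall the rejection algorithm and then describe how rejected proposals can be reused.

### 3.1 Rejection Sampling

Accepting $\xi$ with probability $e^{-\|B\xi-r\|^2/2}$ gives an exact draw. The acceptance rate is
$$N_1^{-1}=e^{-\kappa/2}\prod_j(1-\delta_j)^{1/2}\le e^{-(\kappa+d)/2},$$
where $N_1$ is the constant of [1, Proposition 3].

More generally, consider a procedure that makes $q$ forward solves and returns a random number $S$ of vectors. We call it *exact* if, given $S$, these vectors are independent with law $\pi_B$. We refer to $\mathbb ES/q$ as its acceptance rate and to $(q-S)_+$ as its number of rejections.

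### 3.2 Recycling the Rejected Proposals

We begin with a centered target, defined by a real matrix $\tilde B$ with filter factors $\tilde\delta_j$. It is convenient to pair two real proposals into one complex proposal. Let $\gamma$ be the standard complex Gaussian law, and let
$$\tilde\pi(dx)=c^{-1}e^{-\|\tilde Bx\|^2}\gamma(dx),\qquad c=\prod_j(1-\tilde\delta_j).$$
If $x\sim\tilde\pi$, then $\sqrt2\,\mathrm{Re}\,x$ and $\sqrt2\,\mathrm{Im}\,x$ are independent with law $\mathcal N(0,(I+\tilde B^\top\tilde B)^{-1})$.

A partition $\nu=(\nu_1\ge\nu_2\ge\cdots)$ has size $|\nu|$ and $\ell(\nu)$ nonzero parts. Write $\eta\succ\nu$ if $\eta_1\ge\nu_1\ge\eta_2\ge\nu_2\ge\cdots$. Let $s_\nu(W)$ be the Schur polynomial in the eigenvalues of $W$. For a matrix $X$ with $p\ge\ell(\nu)$ columns, define
$$\phi_\nu(X)=\frac{s_\nu\big((\tilde BX)^*\tilde BX\big)}{(p)_\nu},\qquad (p)_\nu=\prod_{i=1}^p\frac{(\nu_i+p-i)!}{(p-i)!},$$
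with $\phi_\emptyset=1$. This is nonnegative and depends only on the forward solves $\tilde BX$. Let $X_-$ denote $X$ without its last column.

> **Algorithm 1 (one recycling step).** The state is a partition $\nu$ and a *reservoir* $X$ with $\ell(\nu)$ columns. Both are initially empty.
>
> 1. Draw $x\sim\gamma$ and compute $\tilde Bx$. Replace $X$ by $[X,x]U_0$, where $U_0$ is a Haar unitary matrix.
> 2. Draw $\eta\succ\nu$ with probability proportional to $\phi_\eta(X)$.
> 3. If $\ell(\eta)=\ell(\nu)+1$, keep all of $X$. Otherwise, draw a unitary $U$ with density $\phi_\eta((XU)_-)/\phi_\eta(X)$ relative to Haar measure, emit the last column of $XU$, and keep $(XU)_-$.
> 4. Replace $\nu$ by $\eta$.

The matrix $\tilde BX$ is updated along with $X$, so a step costs two real forward solves. With an empty reservoir, $\eta_1$ is Poisson with mean $\|\tilde Bx\|^2$, and the step is ordinary rejection sampling.

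**Proposition 1.** *After $N$ steps, given the sequence of partitions, the $N-\ell(\nu)$ emitted vectors are independent with law $\tilde\pi$. The final partition equals $\nu$ with probability $c^Ns_\nu(I_N)\,s_\nu(\tilde\delta)$.*

*Proof.* See Appendix A.

The law of $\nu$ is a Schur measure [17, 18]. The size of the reservoir is therefore distributed as the length of a longest increasing chain in a random array. This is the source of the square root in our bounds.

To handle $r$, we give it a random coefficient and afterwards rotate the draws so that the coefficient equals one.

> **Algorithm 2 (recycling sampler).** The input is an even budget $q\geq2$.
>
> 1. Run $q/2$ steps of Algorithm 1 with $\tilde B=[B,\,-\sqrt q\,r]$.
> 2. Split the emitted vectors into $\sqrt2$ times their real and imaginary parts, giving $(\xi_i,\zeta_i)\in\mathbb R^n\times\mathbb R$ for $i\le s'$. If $s'=0$, return nothing.
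> 3. Put $u=\sqrt q\,(\zeta_1,\dots,\zeta_{s'})^\top$ and $S=\min\{s'-1,\lfloor\|u\|^2\rfloor\}$. Choose an orthogonal $O$, depending only on $u$, such that the first $S$ entries of $O^\top u$ equal one.
> 4. Return the first $S$ columns of $[\xi_1,\dots,\xi_{s'}]O$.

### 3.3 Analysis of the Acceptance Rate

The number of rejections is governed by
$$R(q)=\inf_{t>0}\Big\{qt+2\sum_j\frac{\delta_j}{t+\delta_j}\Big\}\le\min\{\sqrt{8qd},\,2m\}.$$

**Theorem 1.** *For every $B$ and $r$, Algorithm 2 is exact, makes $q$ forward solves, and satisfies*
$$\mathbb ES\ge\frac{q-R(q)-\sqrt{q/2}-3}{\max(1,\kappa)}-1 .$$
*If $\kappa+1/q<1$, then*
$$\mathbb E(q-S)\le R(q)+3+\frac1{1-\kappa-1/q}.$$
*In particular, $\mathbb E(q-S)\le R(q)+7$ when $\kappa\le1/2$. For every fixed problem, $\mathbb ES/q\to\min(1,1/\kappa)$ as $q\to\infty$.*

*Proof.* See Appendix A.

The discarded eigenvalues thus cause a loss that is sublinear in $q$. The bound $\sqrt{8qd}$ involves neither the number of unknowns nor the number of observations.

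### 3.4 Limits on the Acceptance Rate

Since $r$ lies in the range of $B$, we may identify that range with $\mathbb R^m$. Fix $r\in\mathbb R^m$, a positive definite $m\times m$ matrix $K_0$, and any open neighborhood $\mathcal U$ of $K_0$ among positive definite matrices. In this subsection, $\delta_j$, $d$ and $\kappa$ are those of a problem with $BB^\top=K_0$.

A *sampler with budget $q$* is any measurable randomized algorithm that accesses $B\in\mathbb R^{m\times n}$ through at most $q$ adaptively chosen products $B\xi$, and that is exact whenever $BB^\top\in\mathcal U$. It may know $n$, $r$, $K_0$ and $\mathcal U$. Its queries and outputs are arbitrary vectors, and its other computation is free. Define
$$\mathrm{Rej}(q)=\liminf_{n\to\infty}\ \inf_{\text{samplers}}\ \sup_{BB^\top=K_0}\mathbb E(q-S)_+ .$$
Put $D=K_0(I+K_0)^{-1}$ and $a=K_0^{1/2}(I+K_0)^{-1}r$. Let $\omega$ be the largest eigenvalue of $I-D+aa^\top$, and let $h(q)=\#\{j:q\delta_j\ge j\}$.

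**Theorem 2.** *For every $q\ge1$,*

*(a)* $\mathrm{Rej}(q)\ge q-(q+\sqrt{8q})/\omega$, *and $\omega>1$ if and only if $\kappa>1$;*

*(b)* $\mathrm{Rej}(q)+1\ge h(q)/62$;

*(c)* $\mathrm{Rej}(q)+1\ge\min\big\{q/4,\ R(q)/(148\sqrt{\log(m+3)})\big\}$.

*Proof.* See Appendix A.

Parts (b) and (c) rest on the following observation. Exactness forces the unused proposals to carry all the variance that the data remove from the returned ones. A small number of vectors cannot do this in many directions at once.

**Corollary 1.** *In the model above, with $q$ even:*

1. *$\mathrm{Rej}(q)/q\to0$ if and only if $\kappa\le1$.*
2. *For $\kappa>1$, the largest limiting acceptance rate that can be guaranteed on all problems with this $\kappa$ is $1/\kappa$, counting at most $q$ draws per run.*
3. *For $1/q\le d\le q/4$, the supremum of $\mathrm{Rej}(q)$ over problems with this $d$ and with $\kappa\le1/2$ lies between $\lfloor\sqrt{qd}\rfloor/62-1$ and $\sqrt{8qd}+7$.*
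4. *On every problem with $\kappa\le1/2$, Algorithm 2 has $\mathbb E(q-S)\le155\sqrt{\log(m+3)}\,(\mathrm{Rej}(q)+1)$.*

*Proof.* See Appendix A.

**Adjoint information.** The model lets the sampler see the precomputation only through $r$. This matters for (a), because adjoint information can move the proposal mean and reduce $\kappa$. It matters little for (b) and (c).

Indeed, suppose the sampler is also given $B^\top\beta$ for one fixed $\beta\ne0$, as happens when $A^\top b$ is stored. This product is constant on matrices $B=[b_0,B']$ with $b_0=K_0\beta/(\beta^\top K_0\beta)^{1/2}$ and $B'^\top\beta=0$. On these matrices, dropping the first coordinate of each output gives an exact sampler for $(I+b_0b_0^\top)^{-1/2}B'$ with data $(I+b_0b_0^\top)^{-1/2}r$. The new target covariance is a compression of the old one, so its $m-1$ filter factors interlace the $\delta_j$. Hence (b) and (c) remain true with $\delta_1$ removed from the list.

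### 3.5 Computational Costs

Table 1 lists the work beyond the precomputation of [1]. Here $\ell$ is the reservoir size, whose final value has mean at most $R(q)/2+1$.

| Operation | Cost |
|---|---|
| New pair of proposals | 2 products with $B$ |
| Choosing $\eta$ and $U$ | One eigendecomposition of order $\ell+1$, at most $2\ell+1$ univariate draws, and random phases |
| Updating the reservoir | $O((n+M)\ell)$ |
| Final rotation, done once | $O(nq)$ |

*Table 1: Costs of the recycling sampler. See Appendix B.*

In a Gibbs sampler the precisions change on every iteration. The gain survives this.

**Corollary 2.** *Let $\mathcal C\subset(0,\infty)^2$ be compact, let $\bar\kappa$ be the maximum of $\max(1,\kappa)$ over $(\mu,\sigma)\in\mathcal C$, and let $\varepsilon>0$. Any adaptively chosen sequence of precisions in $\mathcal C$ can be served with exact conditional draws of $x$, at a long-run average of at most $(1+\varepsilon)\bar\kappa$ forward solves per draw, almost surely.*

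*Proof.* See Appendix A.

Suppose the prior on the precisions has compact support on which $\kappa\le1$. Then one can run the block Gibbs chain itself with nearly the same number of forward solves per iteration as the LRIS.

## 4 Illustrations

The figures in this section come from the bounds above, not from simulation.

### 4.1 A Long Flat Tail

Suppose $m=10^6$ eigenvalues are discarded, each with $\theta_j=5\times10^{-4}$. Then $d<500$ and $\mathbb E_b\kappa=1/4$, while $N_1>10^{108}$. Rejection sampling is useless here. The LRIS may still move often, but its draws are dependent. If $\kappa\le1/2$, Algorithm 2 turns $q=10^5$ forward solves into more than 79,990 exact independent draws on average, however large $n$ is.

### 4.2 Polynomial Decay

Suppose $\delta_j\asymp j^{-\alpha}$ for $j\le m$, with $\alpha>1$ and $\kappa\le1/2$. The sum in $R(q)$ is $O(t^{-1/\alpha})$ for $t\le1$, so $t=q^{-\alpha/(1+\alpha)}$ gives $R(q)=O(q^{1/(1+\alpha)})$. Combining this with Theorem 2(b),
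$$\mathrm{Rej}(q)+1\asymp\min\{m,\ q^{1/(1+\alpha)}\},$$
with constants independent of $m$ and $q$. Algorithm 2 attains this order.

## 5 Discussion

The acceptance rate $1/N_1$ results from judging low-rank proposals one at a time. Once proposals may be combined, the only obstacle to an acceptance rate near one is the error in the proposal mean, and the threshold is exactly $\kappa=1$.

Some questions remain. We do not know whether the factor $\sqrt{\log(m+3)}$ in Corollary 1 is needed. For a particular problem with $\kappa>1$, we only place the best limiting rate between $1/\kappa$ and $1/\omega$. The lower bounds do not cover approximate samplers or unrestricted use of the adjoint. Finally, the algorithm assumes exact arithmetic, and we have not studied its floating-point stability.

## Appendix A: Proofs

We use Pieri's rule, $s_\nu s_{(j)}=\sum_{\eta\succ\nu,\,|\eta|=|\nu|+j}s_\eta$ [19, Chapter 7]. We also use the following identity [20]. If $\mathcal G$ has $p\ge\ell(\nu)$ independent standard complex Gaussian columns and $E$ is positive semidefinite, then
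$$\mathbb E\,s_\nu(\mathcal G^*E\mathcal G)=(p)_\nu\,s_\nu(E). \tag{2}$$

**Lemma 1.** *Let $X$ have $p>\ell(\nu)$ columns, let $j\ge0$, and let $u_p$ be the last column of $U$. Integrating against Haar measure,*
$$\int\phi_\nu((XU)_-)\,\frac{\|\tilde BXu_p\|^{2j}}{j!}\,dU=\sum_{\eta\succ\nu,\ |\eta|=|\nu|+j}\phi_\eta(X).$$

*Proof.* The left side is a polynomial in $W=(\tilde BX)^*\tilde BX$ that is invariant under unitary conjugation. It therefore equals $\sum_{\ell(\eta)\le p}\alpha_\eta s_\eta(W)$, with coefficients that do not depend on $W$.

Substitute $W=\mathcal G^*E\mathcal G$, with $E$ of order at least $p$, and take expectations. The columns of $\mathcal GU$ are independent, so (2) gives
$$s_\nu(E)\,s_{(j)}(E)=\sum_\eta\alpha_\eta\,(p)_\eta\,s_\eta(E).$$
Pieri's rule and the linear independence of Schur polynomials determine the $\alpha_\eta$ as claimed. ∎

The case $j=0$ shows that the density in step 3 of Algorithm 1 integrates to one.

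*Proof of Proposition 1.* Fix a path $\emptyset\prec\nu^1\prec\dots\prec\nu^N=\nu$. We claim that, on the event that this path occurs, the reservoir $X$ and the emitted vectors have joint density $c^N\phi_\nu(X)$ relative to $\tilde\pi^{\otimes N}$. This holds for $N=0$.

A new proposal has density $c\,e^{\|\tilde Bx\|^2}$ relative to $\tilde\pi$. Products of $\tilde\pi$ are invariant under unitary mixing of the columns. By Lemma 1, summed over $j$, the density after step 1 is therefore $c^{N+1}\sum_{\eta\succ\nu}\phi_\eta(X)$. On the event that step 2 selects $\eta$, it is $c^{N+1}\phi_\eta(X)$.

If the reservoir grows, the claim follows. Otherwise $(X,U)$ has density $c^{N+1}\phi_\eta((XU)_-)$, so $Y=XU$ has density $c^{N+1}\phi_\eta(Y_-)$. This completes the induction.

The density does not involve the emitted vectors, which proves the first assertion. By (2), the path has probability $c^Ns_\nu(\tilde\delta)$. Paths ending at $\nu$ correspond to semistandard tableaux with entries at most $N$, and there are $s_\nu(I_N)$ of these. ∎

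The next proof is the stationarity argument for the discrete Hammersley process [21, 22].

**Lemma 2.** *After $N$ steps, $\mathbb E\,\ell(\nu)\le Nt+\sum_j\tilde\delta_j/(t+\tilde\delta_j)$ for every $t>0$.*

*Proof.* The law in Proposition 1 is that of the RSK shape of an $N$-row matrix with independent entries, where an entry in column $j$ equals $l$ with probability $(1-\tilde\delta_j)\tilde\delta_j^{\,l}$. After reversing the columns, $\ell(\nu)$ is the largest number of nonzero entries in a chain that increases strictly in both indices [19, Chapter 7].

Let $\varepsilon_{ij}\sim\mathrm{Bernoulli}(\tilde\delta_j)$ indicate the nonzero entries. The longest chain is computed from zero boundary values by
$$F(i,j)=\max\{F(i-1,j),\ F(i,j-1),\ F(i-1,j-1)+\varepsilon_{ij}\}.$$
Now keep $F(0,0)=0$, but give the boundary independent Bernoulli increments. Use mean $\alpha=t/(1+t)$ in the $i$ direction and $\beta_j=\tilde\delta_j/(t+\tilde\delta_j)$ in the $j$ direction. This can only increase $F$.

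A cell maps its incoming pair of increments to an outgoing pair. It fixes $(1,0)$ and $(0,1)$, sends $(1,1)$ to $(0,0)$, and sends $(0,0)$ to $(\varepsilon_{ij},\varepsilon_{ij})$. Since $\alpha\beta_j=\tilde\delta_j(1-\alpha)(1-\beta_j)$, it preserves the product law.

Filling the cells one at a time, the increments along the edge of the filled region stay independent with the same means. The far corner thus has mean $N\alpha+\sum_j\beta_j$. ∎

*Proof of Theorem 1.* Put $\kappa'=\kappa+1/q$ and $\Sigma=(I+B^\top B)^{-1}$. Given $s'$, the pairs $(\xi_i,\zeta_i)$ are independent, with density proportional to
$$\exp\big(-\tfrac12\|\xi\|^2-\tfrac12\zeta^2-\tfrac12\|B\xi-\sqrt q\,\zeta r\|^2\big).$$
Integrating out $\xi$ gives $u_i\sim\mathcal N(0,1/\kappa')$. Given $u$,
$$[\xi_1,\dots,\xi_{s'}]=\Sigma B^\top r\,u^\top+\Sigma^{1/2}\mathcal Z,$$
with $\mathcal Z$ a standard real Gaussian matrix. After multiplication by $O$, the first $S$ columns are independent with law $\mathcal N(\Sigma B^\top r,\Sigma)=\pi_B$. This proves exactness.

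The matrix $\tilde B\tilde B^\top$ is a rank-one update of $BB^\top$, so $\tilde\delta_{j+1}\le\delta_j$. Lemma 2 with $N=q/2$ gives $\mathbb E(q-s')\le R(q)+2$. Also $S\ge\min(s',\|u\|^2)-1$, and $\kappa'\|u\|^2\sim\chi^2_{s'}$ given $s'$.

For fixed $s'$ we have $\mathbb E(s'-\chi^2_{s'})_+=\frac12\mathbb E|\chi^2_{s'}-s'|\le\sqrt{q/2}$. Hence
$$\mathbb ES+1\ge\frac{q-R(q)-2-\sqrt{q/2}}{\max(1,\kappa')}.$$
The first bound follows from $1/\max(1,\kappa')\ge(1-1/q)/\max(1,\kappa)$. It is trivial if the numerator is negative.

If $\kappa'<1$, put $\beta=(1-\kappa')/2$. Then $\mathbb Ee^{\beta(1-u_i^2)}=(\kappa'e^{1-\kappa'})^{1/2}\le1$. Using $y_+\le e^{\beta y-1}/\beta$, we get $\mathbb E(s'-\|u\|^2)_+\le1/(1-\kappa')$, which gives the second bound. For $\kappa\le1/2$ and $q\ge4$ the last term is at most 4, and $q=2$ is trivial.

Finally, $\mathbb ES\le\min(q,q/\kappa')$. Together with the first bound, this gives the limit. ∎

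We turn to the lower bounds. For positive definite $K$, let
$$\pi_K(dz)\propto e^{-\|z-r\|^2/2}\,\mathcal N(0,K)(dz).$$
This is the law of $B\xi$ when $\xi\sim\pi_B$ and $BB^\top=K$. A *random $K$-instance* is $B=K^{1/2}Q$, where $Q$ is uniform among $m\times n$ matrices with orthonormal rows. The next lemma removes adaptivity by rotation invariance, as in [23].

**Lemma 3.** *Let $s\ge1$. Suppose that, along a sequence $n\to\infty$, samplers with budget $q$ have $\Pr(S\ge s)\to\varrho>0$ on random $K_0$-instances. Then there is a randomized rule that maps $Z\in\mathbb R^{m\times q}$ either to failure or to a matrix $C\in\mathbb R^{q\times s}$ with $C^\top C=I$, with the following property. For every positive definite $K$, if $Z$ has independent $\mathcal N(0,K)$ columns, then given success the columns of $ZC$ are independent with law $\pi_K$. The success probability $p(K)$ satisfies $p(K_0)=\varrho$.*

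*Proof.* There are three steps.

*1. Removing adaptivity.* We may assume that the sampler makes exactly $q$ orthonormal queries $e_1,\dots,e_q$. Let $Y$ hold its first $s$ outputs if $S\ge s$, and let $Y=0$ otherwise. Extend the queries to an orthonormal family such that $Y=\sqrt n\,[e_1,\dots,e_{q+s}]C_n$.

Consider a random $K$-instance. Given the random seed and $Be_1,\dots,Be_{i-1}$, the vector $e_i$ is determined, and the law of $B$ is invariant under orthogonal maps fixing $e_1,\dots,e_{i-1}$. By induction,
$$[Z,\tilde Z]=\sqrt n\,B[e_1,\dots,e_{q+s}]$$
is independent of the seed and distributed as $q+s$ fixed columns of $\sqrt nB$. Here $Z$ holds the first $q$ columns. A block of fixed size in $\sqrt n\,Q$ converges in total variation to a standard Gaussian matrix [24]. Hence $[Z,\tilde Z]$ converges in total variation to a matrix with independent $\mathcal N(0,K)$ columns.

Let $\hat C_n$ be a nearest matrix to $C_n$ with orthonormal columns if $S\ge s$, and a failure symbol otherwise. It is produced from $Z$ by a randomized rule that involves neither $K$ nor $\tilde Z$.

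For $K\in\mathcal U$, exactness has two consequences given success. First, $[Z,\tilde Z]C_n=BY$ has law $\pi_K^{\otimes s}$. Second, $C_n^\top C_n=Y^\top Y/n\to I$ in probability, because $\pi_B$ has bounded mean and differs from $\mathcal N(0,I)$ in only $m$ directions. Thus $C_n-\hat C_n\to0$ in probability.

*2. Passing to the limit.* Feed these rules exactly Gaussian input. Under $K_0$ the laws of $(Z,\hat C_n)$ are tight. Take a weak subsequential limit $(Z,C)$, and let the rule be the conditional law of $C$ given $Z$.

Changing $K_0$ to $K$ multiplies each joint law by the same continuous density, which depends only on $Z$. This density is uniformly integrable because the law of $Z$ is fixed, so convergence also holds under $K$. For bounded continuous $\varphi$ and $K\in\mathcal U$, we obtain
$$\mathbb E_K\big[\varphi([Z,\tilde Z]C);\ \text{success}\big]=p(K)\int\varphi\,d\pi_K^{\otimes s},$$
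where $\tilde Z$ is independent of $(Z,C)$ and $p(K_0)=\varrho$. Gaussian integrals of bounded functions are real analytic in $K$. The identity therefore extends to all positive definite $K$.

*3. Removing $\tilde Z$.* Suppose the last $s$ entries of some column of $C$ have norm at least $\varepsilon>0$ with positive probability. This then also happens under $K=\varepsilon^{-2}I$. Given $(Z,C)$ in that event, the first coordinate $z$ of the corresponding output is Gaussian with variance at least one. So $\mathbb E[e^{z^2/2};\text{success}]=\infty$.

Under $\pi_K$, however, $z$ is Gaussian with variance less than one, and this expectation is finite. Hence the last $s$ rows of $C$ vanish, and we delete them. ∎

For this rule, put $X=K_0^{-1/2}Z$ and $Y=XC$. Under $K_0$, the matrix $X$ is standard Gaussian. Given success, $Y$ has independent $\mathcal N(a,I-D)$ columns. The matrix
$$\Psi=XX^\top-YY^\top=X(I-CC^\top)X^\top$$
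is positive semidefinite, with rank at most $\ell=q-s$.

**Lemma 4.** *Put $\Delta=sD$. Under $K_0$ and given success, for every symmetric $T$ with $I+T$ positive definite and $Ta=0$,*
$$\mathbb E\,e^{-\frac12\operatorname{tr}T\Psi}\le\varrho^{-1}\det(I+T)^{-\ell/2}\exp\big(-\tfrac12\operatorname{tr}\Delta T(I+T)^{-1}\big). \tag{3}$$

*Proof.* Take $K=K_0^{1/2}(I+T)^{-1}K_0^{1/2}$. Relative to $K_0$, the matrix $X$ has density $\det(I+T)^{q/2}e^{-\frac12\operatorname{tr}TXX^\top}$. Since $Ta=0$, the target law of a column $y$ has relative density $\det(I+T-DT)^{1/2}e^{-y^\top Ty/2}$.

Computing $\mathbb E_K[e^{\frac12\operatorname{tr}TYY^\top};\text{success}]$ from each of these descriptions gives
$$\det(I+T)^{q/2}\,\varrho\ \mathbb E_{K_0}\big[e^{-\frac12\operatorname{tr}T\Psi}\mid\text{success}\big]=p(K)\det(I+T-DT)^{s/2}.$$
Now use $p(K)\le1$ and
$$\det(I+T-DT)=\det(I+T)\det\big(I-DT(I+T)^{-1}\big).$$
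The eigenvalues of $DT(I+T)^{-1}$ are real and less than one. The last determinant is therefore at most $\exp(-\operatorname{tr}DT(I+T)^{-1})$. ∎

Apart from $\varrho^{-1}$, the right side of (3) has the form of a noncentral Wishart Laplace transform. The existence of such laws is subject to rank conditions on $\Delta$ [25, 26]. We need a quantitative statement that assumes only the inequality.

**Lemma 5.** *Let $\tau\ge\ell\ge2$ be integers, and let $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_\rho)$ be nonnegative. Let $\Psi$ be a random positive semidefinite $\rho\times\rho$ matrix of rank at most $\ell$. Suppose (3) holds for every symmetric $T$ with $I+T$ positive definite. Then*
$$\sum_j\min(\Delta_j,\tau)\le18\ell\tau+3\ell^2\log(1+\rho/\tau)+6\log(1/\varrho).$$

*Proof.* There are three steps.

*1. Truncating $\Delta$.* Let $E$ be diagonal with entries $(\Delta_j-\tau)_+/(\ell+\tau)$. For $x\in[0,1]$ put $\Sigma_x=I+xE$ and $\Delta_x=\Delta-x\ell E$. At $x=1$ we have $\Delta_x=\Sigma_1\min(\Delta,\tau)$, so $\Delta_x$ is nonnegative throughout.

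Fix $T$ with $\Sigma_1^{-1}+T$ positive definite, and let $P_x=T(I+\Sigma_xT)^{-1}$. This matrix is symmetric, and $P_x'=-P_xEP_x$. Therefore
$$\frac{d}{dx}\big[-\ell\log\det(I+\Sigma_xT)-\operatorname{tr}\Delta_xP_x\big]=\operatorname{tr}\Delta_xP_xEP_x\ge0 .$$
Comparing $x=0$ with $x=1$ shows that $\Sigma_1^{-1/2}\Psi\Sigma_1^{-1/2}$ satisfies (3) with $\min(\Delta,\tau)$ in place of $\Delta$. We may thus assume that every $\Delta_j\le\tau$.

*2. Averaging over $T$.* With $\Omega=I+T$, inequality (3) reads
$$\mathbb E\,\Phi(\Omega,\Psi)\le\varrho^{-1}e^{-\frac12\operatorname{tr}\Delta},\qquad \Phi=(\det\Omega)^{\ell/2}\,e^{\frac12\operatorname{tr}(\Psi-\Omega\Psi-\Delta\Omega^{-1})}. \tag{4}$$
Put
$$J=I-\frac{\Delta}{4\tau},\qquad f=4\tau-\ell+1,\qquad N=\rho+f,\qquad N'=N+\ell .$$
Let $\Omega$ be Wishart with $N$ degrees of freedom and scale $J/\tau$, and fix $\Psi$.

Weight the law of $\Omega$ by $(\det\Omega)^{\ell/2}e^{-\frac12\operatorname{tr}\Omega\Psi}$. The total mass is $\mathbb E[(\det\Omega)^{\ell/2}]\det(I+J\Psi/\tau)^{-N'/2}$. The normalized law is Wishart with $N'$ degrees of freedom and scale $(\tau J^{-1}+\Psi)^{-1}$. Under it, $\Omega^{-1}$ has mean $(\tau J^{-1}+\Psi)/(4\tau)$, since $N'-\rho-1=4\tau$.

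Two applications of Jensen's inequality, one of which uses $\ell\ge2$, now give
$$2\log\mathbb E_\Omega\Phi\ge\ell\log\mathbb E\det\Omega+\operatorname{tr}J\Psi-N'\log\det(I+J\Psi/\tau)-\tfrac14\operatorname{tr}\Delta J^{-1}.$$

*3. Using the rank.* The matrix $J\Psi$ has at most $\ell$ nonzero eigenvalues $y$, all positive. Each contributes
$$y-N'\log(1+y/\tau)\ge N'-\tau-N'\log(N'/\tau),$$
and the right side is nonpositive. Moreover, $\mathbb E\det\Omega=\tau^{-\rho}(N!/f!)\det J$. By convexity of $y\log y-y$,
$$\log N!\ge N\log N-N\ge N'\log N'-N'-\ell\log N'.$$
Substituting,
$$2\log\mathbb E_\Omega\Phi\ge\ell\log\det J-\tfrac14\operatorname{tr}\Delta J^{-1}-\ell\big[\ell\log(N'/\tau)+\log(f!/\tau^f)+\tau\big].$$

We have $f!\le((f+1)/2)^f\le(2\tau)^f$ and $N'/\tau\le5(1+\rho/\tau)$. Since $\log5+4\log2+1<6$, the bracket is at most $6\tau+\ell\log(1+\rho/\tau)$.

Next, $\ell\log\det J\ge-\ell\operatorname{tr}(J^{-1}-I)\ge-\frac14\operatorname{tr}\Delta J^{-1}$, and the diagonal entries of $J$ are at least $3/4$. Hence, for every value of $\Psi$,
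$$2\log\mathbb E_\Omega\Phi\ge-\tfrac23\operatorname{tr}\Delta-6\ell\tau-\ell^2\log(1+\rho/\tau).$$
Integrating (4) over $\Omega$ and comparing gives the result. ∎

*Proof of Theorem 2.* Choose dimensions and samplers that approach $\mathrm{Rej}(q)$. Pass to a subsequence along which $\varrho_s=\lim\Pr(S\ge s)$ exists on random $K_0$-instances for each $s\le q$. Then
$$\mathrm{Rej}(q)\ge\sum_{s=1}^q(1-\varrho_s). \tag{5}$$

*Part (a).* Suppose $\varrho_s>0$, and apply Lemma 3. Let $v$ be a unit eigenvector for $\omega$. We have $\|Y^\top v\|^2\le\|X^\top v\|^2\sim\chi^2_q$. Taking expectations given success and using Cauchy–Schwarz,
$$s\omega\le q+\sqrt{2q/\varrho_s}.$$
Consequently,
$$\sum_s\varrho_s\le\int_0^\infty\min\Big\{1,\frac{2q}{(y\omega-q)_+^2}\Big\}\,dy=\frac{q+\sqrt{8q}}{\omega}.$$
Finally, $\omega\le1$ exactly when $D-aa^\top$ is positive semidefinite. This means $a^\top D^{-1}a\le1$, and $a^\top D^{-1}a=\kappa$.

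*Parts (b) and (c).* Put $\ell=\max\{2,\lfloor2\,\mathrm{Rej}(q)\rfloor\}$, so that $\ell\le2(\mathrm{Rej}(q)+1)$. If $\ell>q/2$, both parts follow because $h(q)\le q$.

Otherwise put $s=q-\ell\ge q/2$. Since $\varrho_s$ is nonincreasing in $s$, (5) gives $\mathrm{Rej}(q)\ge(\ell+1)(1-\varrho_s)$. Thus $\varrho_s\ge1/2$.

Compress $D$ to a hyperplane orthogonal to $a$. By interlacing, the $j$th eigenvalue of the compression is at least $\delta_{j+1}$. Apply Lemmas 4 and 5 on the span of its leading $\rho$ eigenvectors, or on the whole hyperplane if $\rho\ge m-1$. Since $6\log2\le2\ell\tau$, for all integers $\rho\geq1$ and $\tau\ge\ell$,
$$\sum_{j=2}^{\rho+1}\min(s\delta_j,\tau)\le20\ell\tau+3\ell^2\log(1+\rho/\tau). \tag{6}$$

For (b), take $\tau=\ell$ and $\rho=31\ell$. The right side of (6) is less than $31\ell^2$, so $s\delta_{31\ell+1}<\ell$. Then $q\delta_{31\ell+1}<2\ell$, and $h(q)\le31\ell$.

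For (c), put $\Lambda=\log(m+3)$, $\rho=m$ and $\tau=\lceil\ell\Lambda\rceil\le\frac32\ell\Lambda$. Adding the term $j=1$ to (6) gives
$$\sum_j\min(s\delta_j,\tau)\le24\ell\tau\le36\ell^2\Lambda .$$
With $t=\ell\sqrt\Lambda/s$, we have $st\le\tau$, and so $\delta_j/(t+\delta_j)\le\min(s\delta_j,\tau)/(st)$. Therefore $R(q)\le2\ell\sqrt\Lambda+72\ell\sqrt\Lambda$, which proves (c). ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1 and Theorem 2(a).

For part 2, Theorem 1 guarantees the rate $1/\kappa$. When $m=1$ we have $\omega=1+\delta_1(\kappa-1)$, which tends to $\kappa$ as $\delta_1\to1$. Theorem 2(a) then excludes any larger guarantee.

For part 3, take $r=0$, $m=\lfloor\sqrt{qd}\rfloor$ and $\delta_j=d/m<1$. Then $h(q)=m$, and Theorem 2(b) gives the lower bound. Theorem 1 gives the upper bound.

Part 4 combines $\mathbb E(q-S)\le\min\{q,R(q)+7\}$ with Theorem 2(c). ∎

*Proof of Corollary 2.* Use the coordinates $(\vartheta,\mu)$, where $\vartheta=\mu/\sigma$. Put $z=A_\perp\xi$ and $g=\sqrt\vartheta\,r$. The weight in (1) is proportional to $\exp(-\frac\vartheta2\|z\|^2+g^\top z)$, and $g$ is smooth in $(\vartheta,\mu)$.

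Take a finite grid of small mesh $\beta$. Assign to each point of $\mathcal C$ a grid point with $\beta\le\vartheta-\vartheta_0\le2\beta$ and $|\mu-\mu_0|\le\beta$. The ratio of the two targets is proportional to
$$\exp\big(-\tfrac12(\vartheta-\vartheta_0)\|z-z_*\|^2\big),\qquad z_*=\frac{g-g_0}{\vartheta-\vartheta_0}.$$
The vector $z_*$ is bounded uniformly in $\beta$. Rejection sampling from the grid target therefore succeeds with probability $1-O(\beta)$, uniformly on $\mathcal C$.

Keep a queue of independent draws at each grid point, refilled by Algorithm 2 with a fixed large $q$. The vector $z$ of each queued draw is a combination of earlier solves, so the rejection step needs no new solve. By Theorem 1, continuity of $\kappa$, and the law of large numbers, a small $\beta$ and a large $q$ give the stated average. ∎

## Appendix B: Implementing the Recycling Step

The law of the output is unchanged if the reservoir is multiplied on the right by a unitary matrix. We may therefore omit $U_0$, and only the last column of $U$ matters. Put $\ell=\ell(\nu)$ and $p=\ell+1$. Let $w_1>\dots>w_p\ge0$ be the eigenvalues of $W=(\tilde BX)^*\tilde BX$. They are almost surely distinct, since $X$ has a density and $\ell\le\operatorname{rank}\tilde B$.

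In step 2, the determinant formula for Schur polynomials gives
$$\phi_\eta(X)\propto\det\left[\frac{w_i^{\eta_j+p-j}}{(\eta_j+p-j)!}\right]_{i,j\le p},\qquad \nu_j\le\eta_j\le\nu_{j-1},\quad\nu_0=\infty .$$
Each $\eta_j$ appears in a single column and has its own range. Summing over it replaces that column by a sum. The parts can thus be drawn one at a time, with distribution functions that are ratios of determinants.

In step 3, let $y_1,\dots,y_\ell$ be the eigenvalues of $W$ compressed to $u_p^\perp$. For uniform $u_p$, their density on $\prod_i[w_{i+1},w_i]$ is proportional to their Vandermonde determinant [27]. After weighting by $s_\eta(y)$, it is proportional to $\det[y_i^{\eta_j+\ell-j}]_{i,j\le\ell}$. Integrating row by row again allows sequential sampling.

In the eigenbasis of $W$, the entries of $u_p$ have independent uniform phases and squared moduli
$$|u_{p,i}|^2=\frac{\prod_j(w_i-y_j)}{\prod_{j\ne i}(w_i-w_j)}.$$
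One Householder reflection then separates $Xu_p$ from the reservoir. One real reflection serves as $O$ in Algorithm 2.
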